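\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{claim}{Claim}[section]

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\EE}{E}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of Geometric Opinion Polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hązła, Jin, Mossel and Ramnarayan proved that, in their geometric model,
independent uniformly random interventions polarize opinions: the angle
between any two opinions almost surely tends to $0$ or $\pi$.
We give a short proof of this theorem in every dimension $d\ge2$, for every
intervention strength and all initial opinions. We read the angle as the
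probability that two agents disagree on a random question, and let the
intervention act on the question instead of on the agents. With one additional
claim, the argument covers iid interventions from any distribution with full
support on the sphere.
\end{abstract}

\section{Introduction}

A population can split into two opposing camps even if its members never talk
to each other and all hear the same messages. Hązła, Jin, Mossel and
Ramnarayan~\cite{HJMR} exhibited this effect in a geometric model of biased
assimilation. Their main polarization theorem, \cite[Theorem~3.1]{HJMR},
says that even uniformly random messages produce it. The purpose of this paper
is to give a simpler proof of that theorem.

The idea is as follows. Think of a vector $z$ as a yes/no question, which an
agent with opinion $u$ answers according to the sign of $\langle z,u\rangle$.
The angle between two opinions is $\pi$ times the probability that they give
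different answers to a uniformly random question. An intervention acts through
a symmetric matrix, so applying it to the opinions yields the same answers as
applying it to the question. But a uniform question is still uniform after a
uniform intervention. Hence the angle is a bounded martingale, and it must
settle at a value that interventions cannot change. The only such values are
$0$ and $\pi$.

\subsection{Model definition}

Fix $d\ge2$ and $\eta>0$. Opinions and interventions are points of the unit
sphere $S^{d-1}\subseteq\R^d$. An intervention $v$ replaces an opinion $u$ by
the unit vector in the direction of $u+\eta\langle u,v\rangle v$, that is, by
\[
  f(u,v):=\frac{A_vu}{\|A_vu\|}\;,
  \qquad\text{where}\qquad
  A_v:=I+\eta\,vv^{\mathsf T}\;.
\]
The matrix $A_v$ is symmetric and invertible. Given initial opinions
$u_1^{(1)},\ldots,u_n^{(1)}$ and interventions $v^{(1)},v^{(2)},\ldots$,
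the process is defined by $u_i^{(t+1)}:=f(u_i^{(t)},v^{(t)})$.

\subsection{Example}

Consider two opinions at an angle $0<\alpha<\pi$, namely
$(\cos\frac\alpha2,\pm\sin\frac\alpha2,0,\ldots,0)$. They agree on the first
topic and disagree on the second. The intervention $e_1$ stretches the first
coordinate, so it divides $\tan\frac\alpha2$ by $1+\eta$ and brings the opinions
closer. The intervention $e_2$ multiplies $\tan\frac\alpha2$ by $1+\eta$ and
drives them apart. In contrast, equal opinions stay equal and antipodal
opinions stay antipodal under every intervention.

\subsection{Outline of our results}

In Section~\ref{sec:uniform} we prove \cite[Theorem~3.1]{HJMR} at full
strength. That section is the entire proof, and the only limit theorems it uses
are martingale convergence and bounded convergence. Like the original
statement, it gives no rate. We do not revisit the results of~\cite{HJMR}
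on strategic and dueling influencers.

Section~\ref{sec:general} is a supplement. It shows that, after changing the
distribution of the random question, the same argument works for iid
interventions from any distribution with full support.

\section{Related works}

\paragraph{The original proof}
The fact that the angle is a martingale, and the plan of ruling out limits in
$(0,\pi)$, are due to~\cite{HJMR}. We know of no other proof written for this
model. There, the martingale property is first established for $d=2$ using
directed angles. Passing to undirected angles takes a bound on how far an
opinion can move, as well as a cross product computation showing that
orientation is preserved. The case $d\ge3$ is then reduced to the plane by
conditioning on the length of a projection of the intervention and changing
$\eta$. We replace all of these steps by the single line~\eqref{eq:key}.
To rule out intermediate limits, \cite{HJMR} prove a uniform
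$\varepsilon$--$\delta$ estimate on the increments, iterate it, and take
countable union bounds. We need only the continuity of one function and the
example above.

\paragraph{Products of random matrices}
The theorem can also be approached through the product
$A_{v^{(t)}}\cdots A_{v^{(1)}}$. The theory of Furstenberg~\cite{Fur63} and
Guivarc'h and Raugi~\cite{GR85} shows that strongly irreducible, contracting
iid products almost surely align any two given lines;
see~\cite[Part~A, Chapter~III]{BL85}. It is much more general, and its proofs
are longer. The shortest alternative that we know is to specialize the method
of C.~M.~Newman~\cite{New86} for rotation invariant matrices. One writes the
logarithm of the sine of the angle as a difference of two sums, shows that each
sum has iid terms, proves that their means differ (as
in~\cite[Section~4]{Red16}), and applies the law of large numbers. One must
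then exclude jumps of the angle between neighborhoods of $0$ and $\pi$.
That route has the advantage of giving an exponential rate. Ours needs no
formula for the updated angle, no decomposition into iid terms, no comparison
of growth rates and no separate step for jumps.

\paragraph{Sources of the ingredients}
Formula~\eqref{eq:crofton} is a classical case of Crofton's formula, familiar
from the rounding algorithm of Goemans and Williamson~\cite{GW95}. A relative
of Claim~\ref{cl:mean}, that Gaussian linear maps preserve the Grassmann angles
of a cone in expectation, appears in~\cite{GKZ}. Building a martingale from a
stationary measure is an idea of Furstenberg~\cite{Fur63}. For random circle
homeomorphisms, the measure of an arc under a reverse-stationary measure is used
in this way, for example by J.~Newman~\cite{New15}. Our contribution is to
observe that the angle martingale of~\cite{HJMR} is of this kind in every
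dimension, and that this removes the computations from the proof.

\paragraph{Other geometric models}
Gaitonde, Kleinberg and Tardos~\cite{GKT21} prove polarization for other update
rules, and \cite{ABH+24,ABH25} treat agents who influence each other. Engel and
Shalova~\cite{ES26} prove an analogous theorem for a diffusion on the sphere.
Commenting on an early version of~\cite{HJMR}, the authors of~\cite{GKT21} note
that its martingale argument has no obvious extension to non-uniform
interventions. Section~\ref{sec:general} gives such an extension under the
assumption of full support. Its conclusion can also be derived from the general
theory in~\cite{BL85}.

\section{Uniform interventions: polarization through random questions}
\label{sec:uniform}

\begin{theorem}[{\cite[Theorem~3.1]{HJMR}}]\label{thm:main}
Let $d\ge2$ and $\eta>0$, let $u_1^{(1)},\ldots,u_n^{(1)}\in S^{d-1}$ be
arbitrary, and let the interventions be iid uniform on $S^{d-1}$. Then, for all
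$1\le i<j\le n$,
\[
  \Pr\Big[\,\|u_i^{(t)}-u_j^{(t)}\|\to0\ \text{ or }\
  \|u_i^{(t)}+u_j^{(t)}\|\to0\,\Big]=1\;.
\]
\end{theorem}

Comparing every agent with the first one gives the statement for the whole
population:

\begin{corollary}
Under the same assumptions, almost surely there are signs
$\sigma_1,\ldots,\sigma_n\in\{\pm1\}$ such that the diameter of
$\{\sigma_1u_1^{(t)},\ldots,\sigma_nu_n^{(t)}\}$ tends to zero.
\end{corollary}

\subsection{Notation and main ingredients}

Write $\angle(x,y)\in[0,\pi]$ for the angle between nonzero vectors $x$ and $y$.
Normalization does not affect angles, so after an intervention $v$ the angle
between opinions $x$ and $y$ becomes $\angle(A_vx,A_vy)$. In both claims below,
$x$ and $y$ are fixed unit vectors and $v$ is uniform on $S^{d-1}$.

\begin{claim}\label{cl:mean}
$\EE\angle(A_vx,A_vy)=\angle(x,y)$.
\end{claim}

\begin{claim}\label{cl:move}
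$\EE\big|\angle(A_vx,A_vy)-\angle(x,y)\big|=\Delta(\angle(x,y))$ for a
continuous function $\Delta:[0,\pi]\to[0,\pi]$ that is positive on $(0,\pi)$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:main} from the claims]
Let $\alpha_t:=\angle(u_i^{(t)},u_j^{(t)})$. The intervention $v^{(t)}$ is
independent of the opinions up to time $t$. So, by Claim~\ref{cl:mean},
$\alpha_t$ is a bounded martingale, and it has an almost sure limit $\alpha^*$.
By Claim~\ref{cl:move} and bounded convergence,
\[
  \EE\Delta(\alpha^*)
  =\lim_{t\to\infty}\EE\Delta(\alpha_t)
  =\lim_{t\to\infty}\EE|\alpha_{t+1}-\alpha_t|=0\;.
\]
Hence $\alpha^*\in\{0,\pi\}$ almost surely, which is the assertion.
\end{proof}

\subsection{Proof of Claim~\ref{cl:mean}}

Say that $z$ \emph{separates} $x,y$ if
$\langle z,x\rangle\langle z,y\rangle<0$. If $z$ is a nonzero random vector
with uniformly distributed direction, then for all nonzero $x,y$,
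\begin{equation}\label{eq:crofton}
  \angle(x,y)=\pi\Pr[z\text{ separates }x,y]\;.
\end{equation}
Indeed, the projection of $z$ onto a plane containing $x$ and $y$ has a uniform
direction, and the separating directions form two arcs of the unit circle, each
of length $\angle(x,y)$.

Take $z$ uniform on $S^{d-1}$ and independent of $v$. Then $A_vz$ also has a
uniform direction, since for every orthogonal matrix $R$ we have
$RA_vz=A_{Rv}Rz$, and $(Rv,Rz)$ is distributed as $(v,z)$.
Using~\eqref{eq:crofton} conditionally on $v$, then the symmetry of $A_v$, and
then~\eqref{eq:crofton} again,
\begin{equation}\label{eq:key}
  \EE\angle(A_vx,A_vy)
  =\pi\Pr[z\text{ separates }A_vx,A_vy]
  =\pi\Pr[A_vz\text{ separates }x,y]
  =\angle(x,y)\;.
\end{equation}
This is the claim.\hfill\qedsymbol

\subsection{Proof of Claim~\ref{cl:move}}

Let $\alpha:=\angle(x,y)$ and choose orthonormal coordinates in which
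\begin{equation}\label{eq:coordinates}
  x=(\cos\tfrac\alpha2,\sin\tfrac\alpha2,0,\ldots,0)\;,\qquad
  y=(\cos\tfrac\alpha2,-\sin\tfrac\alpha2,0,\ldots,0)\;.
\end{equation}
The vector $v$ is still uniform in these coordinates, and
$|\angle(A_vx,A_vy)-\alpha|$ is a bounded continuous function of $(\alpha,v)$.
Its average over $v$ is therefore a continuous function $\Delta(\alpha)$.
If $0<\alpha<\pi$, then $v=e_1$ changes the angle, because it divides
$\tan\frac\alpha2$ by $1+\eta$. So does every $v$ close enough to $e_1$, and
thus $\Delta(\alpha)>0$.\hfill\qedsymbol

\medskip

The proof of Theorem~\ref{thm:main} is now complete.

\section{Non-uniform interventions: full support suffices}
\label{sec:general}

A distribution on $S^{d-1}$ has \emph{full support} if it gives positive
probability to every nonempty open set. It need not have a density.

\begin{theorem}\label{thm:general}
Theorem~\ref{thm:main} remains true if the interventions are iid from any
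distribution $\mu$ with full support on $S^{d-1}$.
\end{theorem}

The point of~\eqref{eq:key} is that a random intervention preserves the
distribution of the question. We therefore choose a distribution of questions
adapted to $\mu$. Throughout this section $v\sim\mu$.

\begin{claim}\label{cl:questions}
If $\mu$ has full support, there is a distribution $\nu$ on $S^{d-1}$ such that,
for $z\sim\nu$ independent of $v$:
\begin{enumerate}
\item[(a)] $f(z,v)$ has distribution $\nu$;
\item[(b)] $\nu$ has full support;
\item[(c)] $\Pr[\langle z,u\rangle=0]=0$ for every $u\in S^{d-1}$.
\end{enumerate}
\end{claim}

\subsection{Proof of Theorem~\ref{thm:general}}

For nonzero $x,y$, let $D(x,y):=\Pr[z\text{ separates }x,y]$, where $z\sim\nu$.
By (c) and bounded convergence, $D$ is continuous. Also, $D(x,x)=0$ and
$D(x,-x)=1$. By (a) and the symmetry of $A_v$, as in~\eqref{eq:key}, we have
$\EE D(A_vx,A_vy)=D(x,y)$. Thus $D_t:=D(u_i^{(t)},u_j^{(t)})$ is a bounded
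martingale, with an almost sure limit $D^*$. Define the continuous function
\[
  \Gamma(x,y):=\EE\big|D(A_vx,A_vy)-D(x,y)\big|\;.
\]

Let $x\ne\pm y$ be unit vectors. In the coordinates~\eqref{eq:coordinates},
$z$ separates $x,y$ exactly when $|z_1|<|z_2|\tan\frac\alpha2$, and it separates
$A_{e_1}x,A_{e_1}y$ exactly when $(1+\eta)|z_1|<|z_2|\tan\frac\alpha2$.
So (b) gives
\[
  0<D(A_{e_1}x,A_{e_1}y)<D(x,y)<1\;.
\]
Since $D$ is continuous and $\mu$ has full support, it follows that
$\Gamma(x,y)>0$.

Now $\EE\Gamma(u_i^{(t)},u_j^{(t)})=\EE|D_{t+1}-D_t|\to0$. By Fatou's lemma and
compactness, almost surely the sequence $(u_i^{(t)},u_j^{(t)})$ has a limit
point at which $\Gamma$ vanishes. This point has the form $(x,\pm x)$, so
$D^*\in\{0,1\}$. Every limit point $(x,y)$ satisfies $D(x,y)=D^*$. Hence either
all limit points have $x=y$, or all have $x=-y$. By compactness, this is the
assertion.\hfill\qedsymbol

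\subsection{Proof of Claim~\ref{cl:questions}}

For (a) we use the Krylov--Bogolyubov averaging argument. Let $\nu_t$ be the
distribution at time $t$ of an opinion that starts uniform and independent of
the interventions. Let $\nu$ be a weak limit point of the averages
$(\nu_1+\cdots+\nu_T)/T$. One random intervention changes such an average by
$(\nu_{T+1}-\nu_1)/T$, which tends to zero. Since $f$ is continuous, (a)
follows. Since $f(-u,v)=-f(u,v)$, the distribution $\nu$ is symmetric about the
origin.

Call a set $K\subseteq S^{d-1}$ \emph{invariant} if it is nonempty and closed,
$K=-K$, and $f(u,w)\in K$ for all $u\in K$ and $w\in S^{d-1}$. The only
invariant set is the whole sphere. Indeed, fix $u\in K$. For every unit vector
$w$ not orthogonal to $u$, the direction of
\[
  A_w^ku=u+\big((1+\eta)^k-1\big)\langle u,w\rangle w
\]
tends to $w$ or $-w$ as $k\to\infty$. So $K$ contains all such $w$, and they are
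dense in the sphere.

By (a), the continuous map $f$ sends
$\supp(\nu\otimes\mu)=\supp\nu\times S^{d-1}$ into $\supp\nu$. Hence
$\supp\nu$ is invariant, which proves (b).

Finally, let $m(u):=\Pr[\langle z,u\rangle=0]$. This function is even, and it is
upper semicontinuous by Fatou's lemma. So the set $K$ of its maximizers is
nonempty, closed and symmetric. By (a) and the symmetry of $A_v$, we have
$\EE m(f(u,v))=m(u)$. For $u\in K$, the closed set $\{w:f(u,w)\in K\}$ therefore
has $\mu$-measure one, and so it is the whole sphere. Thus $K$ is invariant and
$m$ is constant. The average of $m(u)$ over a uniform $u$ is zero by Fubini's
theorem, which proves (c).\hfill\qedsymbol

\end{document}
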